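\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}

\title{Controllability of the displacement in the wave equation with memory
by a change of control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $w'=2\alpha w+\int_0^tN(t-s)\Delta w(s)\dd s$ in a bounded $C^2$
region, with square integrable Dirichlet controls and a scalar kernel
$N\in C^2$ such that $N(0)=1$. Starting from zero data, the displacement $w(T)$
produced by a control equals the displacement of the memoryless wave equation
produced by an invertible Volterra transform of that control. So the two
equations reach the same displacements at every time. This gives a short proof
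of a theorem of Pandolfi: if displacement and velocity of the wave equation are
controllable at time $2T$, then $w$ is controllable at time $T+\epsilon$ for
every $\epsilon>0$. The proof also allows $\epsilon=0$.
\end{abstract}

\section{Introduction}

The subject of this paper is the boundary control system
\begin{equation}\label{eq:memory}
\left\{\begin{array}{l}
\displaystyle w'(t)=2\alpha w(t)+\int_0^t N(t-s)\Delta w(s)\dd s\,,\qquad
w(0)=w_0\in L^2(\Omega)\,,\\[3mm]
w=f\ \mbox{on}\ \Gamma\,,\qquad w=0\ \mbox{on}\ \partial\Omega\setminus\Gamma\,,
\end{array}\right.
\end{equation}
with control $f\in L^2(0,T;L^2(\Gamma))$. The following assumptions hold
throughout. The region $\Omega\subset\mathbb{R}^d$, $d\geq1$, is bounded with
$C^2$ boundary, $\Gamma$ is a relatively open subset of $\partial\Omega$,
$\alpha$ is real, and the real kernel $N$ satisfies
\begin{equation}\label{eq:N}
N\in C^2([0,+\infty))\,,\qquad N(0)=1\,.
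\end{equation}
The condition $N(0)=1$ gives~(\ref{eq:memory}) the same propagation speed as the
\emph{associated wave equation}
\begin{equation}\label{eq:wave}
u''=\Delta u\,,\qquad u=f\ \mbox{on}\ \Gamma\,,\qquad
u=0\ \mbox{on}\ \partial\Omega\setminus\Gamma\,.
\end{equation}
We write $w^f$ and $u^f$ for the solutions with zero initial data, and
\[
R_M(T)=\{w^f(T)\}\,,\qquad R_W(T)=\{u^f(T)\}
\]
for the sets of displacements obtained as $f$ ranges over $L^2(0,T;L^2(\Gamma))$.

The main theorem of Pandolfi's paper~\cite{PandCosine} states that if the pair
$(u,u')$ is controllable at time $2T$, then $R_M(T+\epsilon)=L^2(\Omega)$ for
every $\epsilon>0$. The kernel there is locally of class $H^3$, hence $C^2$, and
$N(0)=1$ is used tacitly when the equation is differentiated. We derive this
theorem, with $\epsilon=0$ allowed, from the identity
\begin{equation}\label{eq:intro}
w^f(T)=u^{J_Tf}(T)\,,
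\end{equation}
where $J_T$ is an invertible Volterra operator acting on the time variable only.
The identity shows at once that $R_M(T)=R_W(T)$, for every $T$ and $\Gamma$. The
precise statement is Theorem~\ref{thm:main}.

The idea is that~(\ref{eq:memory}) can be written as
$(\partial_t+Q)^2w=\Delta w$, where $Q$ is a bounded convolution operator in
time. Now $Q$ commutes with $\partial_t$ and $\Delta$, so it can be removed with
the integrating factor $e^{-sQ}$, as if it were a number.

Section~\ref{sec:wave} contains what we need about the wave equation.
In Section~\ref{sec:solutions} we construct $Q$ and prove~(\ref{eq:intro}).
Controllability is deduced in Section~\ref{sec:proof}, and the appendix deals
with a nonzero initial datum.

\subsection{Comments on earlier work}

The proof in~\cite{PandCosine}, which develops~\cite{PandAMO}, has two stages.
A compactness argument shows that $R_M(T)$ is closed and of finite codimension.
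Then the orthogonal complement is shown to be trivial, using a trace inequality
for the equation with memory, Riesz sequences, and a regularity theorem which
needs the additional time $\epsilon$. The same scheme is applied to the Lam\'e
system in~\cite{PandLame}. Other approaches to controllability with memory are
compactness--uniqueness~\cite{Kim}, Carleman estimates~\cite{FYZ}, and
perturbation of Riesz sequences. The last one is used in~\cite{PandSharp} for
$d\leq3$, and in~\cite{GLM} for every $d$ when $\Gamma=\partial\Omega$; both
papers also have to prove that the perturbed sequence is independent.
See~\cite{PandSurvey} for a bibliography. Note
that~\cite{Kim,PandSharp,PandLame,GLM} deal with the pair $(w,w')$. We control
only $w$, as in~\cite{PandCosine}.

The proof below needs no compactness, unique continuation, Riesz sequence or
eigenvalue asymptotics, and no adjoint equation. Apart from the eigenfunction
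expansion, the only result on partial differential equations that it uses is the
well-posedness of~(\ref{eq:wave}).

The ideas behind~(\ref{eq:intro}) are classical. Representing the solution of a
Volterra equation by a cosine family and a scalar propagation function is the
subordination principle of Pr\"uss~\cite[Ch.~4]{Pruss}, developed there for
completely positive kernels. Our Lemma~\ref{lem:scalar} is a formula of that
kind on a finite interval, where no positivity is needed. It is also close to
the transformation operators which make a Volterra operator similar to a power
of the integration operator, see~\cite{Kalisch,Freeman,Khromov}. Carrying
control properties from the wave equation to another equation by an integral
transform in time is the transmutation method, see~\cite{Miller,EZ}. What we add
is the observation that for~(\ref{eq:memory}) the transform is \emph{invertible
on the space of controls}, so that nothing else has to be proved. We do not know
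of an earlier statement of the equality $R_M(T)=R_W(T)$.

\section{The properties of the memoryless equation}\label{sec:wave}

Let $\{\phi_n\}\subset H^2(\Omega)\cap H^1_0(\Omega)$ be an orthonormal basis of
$L^2(\Omega)$ with $\Delta\phi_n=-\lambda_n^2\phi_n$, $\lambda_n>0$. For
$v\in L^2(\Omega)$ and for a control $f$ we put
\[
v_n=\int_\Omega v\,\phi_n\dd x\,,\qquad
f_n(t)=\int_\Gamma f(t)\,\frac{\partial\phi_n}{\partial\nu}\dd\Gamma\,,
\]
where $\nu$ is the exterior normal. By Green's formula, if $v$ is smooth and has
the boundary values in~(\ref{eq:wave}), then $(\Delta v)_n=-\lambda_n^2v_n-f_n$.
The next theorem is standard, see~\cite{LLT,Lions}.

\begin{Theorem}\label{thm:wave}
For $f\in L^2(0,T;L^2(\Gamma))$ and
$(u(0),u'(0))\in L^2(\Omega)\times H^{-1}(\Omega)$, Eq.~(\ref{eq:wave}) has a
unique solution $u\in C([0,T];L^2(\Omega))\cap C^1([0,T];H^{-1}(\Omega))$.
It depends continuously on the data, and it is characterized by the initial
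conditions and the equations $u_n''=-\lambda_n^2u_n-f_n$.
\end{Theorem}

In particular,
\begin{equation}\label{eq:un}
u^f_n(t)=-\int_0^t\frac{\sin\lambda_ns}{\lambda_n}\,f_n(t-s)\dd s\,.
\end{equation}

\begin{Definition}
The wave equation is \emph{controllable at time $2T$} when the map
$f\mapsto\big(u^f(2T),(u^f)'(2T)\big)$ from $L^2(0,2T;L^2(\Gamma))$ to
$L^2(\Omega)\times H^{-1}(\Omega)$ is onto.
\end{Definition}

\subsection{A consequence of time reversal}

The following known fact is obtained in~\cite{PandCosine} from Riesz sequences.
The usual reflection argument proves it directly.

\begin{Lemma}\label{lem:half}
If the wave equation is controllable at time $2T$, then $R_W(T')=L^2(\Omega)$
for every $T'\geq T$.
\end{Lemma}

\begin{proof}
Given $\xi\in L^2(\Omega)$, let $v$ solve~(\ref{eq:wave}) with zero boundary
values and $v(T)=\xi$, $v'(T)=0$. Choose a control $g$ such that $v-u^g$ and its
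time derivative vanish at time $2T$. The function
\[
u(t)=u^g(t)+(v-u^g)(2T-t)
\]
solves~(\ref{eq:wave}) with the control $g(t)-g(2T-t)$. It has zero initial
data, and $u(T)=v(T)=\xi$. To reach $\xi$ at time $T'$, delay this control by
$T'-T$.
\end{proof}

\section{The solutions of the system with memory}\label{sec:solutions}

We fix $T>0$ and write $(k*g)(t)=\int_0^tk(t-s)g(s)\dd s$. As
in~\cite{PandSharp}, we read~(\ref{eq:memory}) by testing it against the
eigenfunctions. A \emph{solution} is a function $w\in C([0,T];L^2(\Omega))$ such
that $w(0)=w_0$ and
\begin{equation}\label{eq:wn}
w_n'=2\alpha w_n-N*(\lambda_n^2w_n+f_n)\qquad\mbox{for every $n$}\,.
\end{equation}

\begin{Remark}
In~\cite{PandCosine} the solutions are defined after a transformation
of~(\ref{eq:memory}): one differentiates, inverts $I+N'*$ (the MacCamy trick),
integrates by parts and multiplies by an exponential. When the initial values
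are kept, each of these operations is reversible on the scalar
equation~(\ref{eq:wn}). So the two definitions give the same solutions.
\end{Remark}

\subsection{A square root and an integrating factor}

Let $\cB$ be the set of the operators $C=cI+k*$ with $c\in\mathbb{C}$ and
$k\in C([0,T];\mathbb{C})$. With the norm $\|C\|=|c|+T\max|k|$ it is a
commutative Banach algebra. Its elements act boundedly on scalar and on vector
valued square integrable functions on $(0,T)$. It contains the integration
operator $V=1*$, and
\begin{equation}\label{eq:V}
(V^{j+1}g)(t)=\int_0^t\frac{s^j}{j!}\,g(t-s)\dd s\,,\qquad
\|V^{j+1}\|=\frac{T^{j+1}}{j!}\,.
\end{equation}
Hence, for every $C\in\cB$, a power series in $VC$ with bounded coefficients
converges absolutely in $\cB$. In particular $I+VC$ is invertible, with inverse
$\sum_{j\geq0}(-VC)^j$.

By~(\ref{eq:N}) and Taylor's formula, convolution with $N$ is the operator
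$V(I+VM)$, where $M=N'(0)I+N''*\in\cB$. We define
\[
B=-(I+VM)^{-1}(2\alpha I+M)\,,\qquad
Q=\sum_{j=1}^{+\infty}\binom{1/2}{j}V^{j-1}B^j\,.
\]
Then $I+VQ$ is the binomial series of $(I+VB)^{1/2}$, and so
\begin{equation}\label{eq:root}
(I+VQ)^2=I+VB=(I+VM)^{-1}(I-2\alpha V)\,.
\end{equation}
We have $Q=aI+q*$ with $a$ and $q$ real. The exponential series of $-sQ$
converges in $\cB$, locally uniformly in $s\in\mathbb{R}$. Therefore
\begin{equation}\label{eq:exp}
(e^{-sQ}g)(\tau)=e^{-as}g(\tau)+\int_0^\tau k(s,\tau-r)g(r)\dd r
\end{equation}
with a real kernel $k$ which is continuous on $\mathbb{R}\times[0,T]$.

The operator $Q$ does not depend on $n$. The next lemma says that $e^{-sQ}$ is
the only difference between~(\ref{eq:un}) and the solution of~(\ref{eq:wn}).

\begin{Lemma}\label{lem:scalar}
Let $\lambda>0$ and $g\in L^2(0,T)$. The problem
$y'=2\alpha y-N*(\lambda^2y+g)$, $y(0)=0$, has the unique solution
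\begin{equation}\label{eq:scalar}
y(t)=-\int_0^t\frac{\sin\lambda s}{\lambda}\,(e^{-sQ}g)(t-s)\dd s\,.
\end{equation}
\end{Lemma}

\begin{proof}
The integrated form of the problem is
$(I-2\alpha V)y=-V^2(I+VM)(\lambda^2y+g)$. By~(\ref{eq:root}) it is equivalent to
\[
P_+P_-\,y=-V^2g\,,\qquad\mbox{where}\quad P_\pm=I+V(Q\pm i\lambda I)\,.
\]
The operators $P_\pm$ are invertible and $P_+-P_-=2i\lambda V$. So there is
exactly one solution,
\begin{equation}\label{eq:partial}
y=-\frac{1}{2i\lambda}\left(P_-^{-1}Vg-P_+^{-1}Vg\right).
\end{equation}
For any $C\in\cB$, the exponential series and~(\ref{eq:V}) give
\[
\int_0^t(e^{-sC}g)(t-s)\dd s=\sum_{j=0}^{+\infty}(-1)^j(V^{j+1}C^jg)(t)
=\big((I+VC)^{-1}Vg\big)(t)\,.
\]
Termwise integration is allowed because the series converges in $\cB$ uniformly
for $s\in[0,T]$. With $C=Q\pm i\lambda I$ this reads
\[
(P_\pm^{-1}Vg)(t)=\int_0^te^{\mp i\lambda s}(e^{-sQ}g)(t-s)\dd s\,,
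\]
and~(\ref{eq:partial}) becomes~(\ref{eq:scalar}).
\end{proof}

\subsection{The representation formula}

For $t\in[0,T]$ and $f\in L^2(0,T;L^2(\Gamma))$ we define a new control $J_tf$
on $(0,T)$ by $(J_tf)(\tau)=(e^{-(t-\tau)Q}f)(\tau)$. By~(\ref{eq:exp}),
\begin{equation}\label{eq:J}
(J_tf)(\tau)=e^{-a(t-\tau)}f(\tau)+\int_0^\tau k(t-\tau,\tau-r)f(r)\dd r\,.
\end{equation}
Thus $J_t$ is bounded on $L^2(0,T;L^2(\Gamma))$ and depends continuously on $t$.

\begin{Theorem}\label{thm:rep}
For $w_0=0$ and $f\in L^2(0,T;L^2(\Gamma))$, system~(\ref{eq:memory}) has a
unique solution, given by
\[
w^f(t)=u^{J_tf}(t)\,,\qquad 0\leq t\leq T\,.
\]
\end{Theorem}

\begin{proof}
By Theorem~\ref{thm:wave}, $w(t)=u^{J_tf}(t)$ is a continuous function with
values in $L^2(\Omega)$. The kernel in~(\ref{eq:J}) is scalar, so
$(J_tf)_n(t-s)=(e^{-sQ}f_n)(t-s)$. Hence~(\ref{eq:un}) gives
\[
w_n(t)=-\int_0^t\frac{\sin\lambda_ns}{\lambda_n}\,(e^{-sQ}f_n)(t-s)\dd s\,.
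\]
By Lemma~\ref{lem:scalar} this is the unique solution of~(\ref{eq:wn}) with
$w_n(0)=0$.
\end{proof}

By linearity, an initial datum adds to $w^f$ a term which does not depend on
$f$. That this term exists is the content of the next lemma, proved in the
appendix.

\begin{Lemma}\label{lem:free}
For $f=0$ and $w_0\in L^2(\Omega)$, system~(\ref{eq:memory}) has a unique
solution.
\end{Lemma}

\begin{Definition}
System~(\ref{eq:memory}) is \emph{controllable at time $T$} when
$R_M(T)=L^2(\Omega)$. Equivalently, for all $w_0,\xi\in L^2(\Omega)$ there is
$f\in L^2(0,T;L^2(\Gamma))$ such that $w(T)=\xi$.
\end{Definition}

We can now state the main result.

\begin{Theorem}\label{thm:main}
Let $\Omega$ be bounded with $C^2$ boundary and let $N$ satisfy~(\ref{eq:N}).
\begin{enumerate}
\item For every $T>0$ we have $R_M(T)=R_W(T)$.
\item If the associated wave equation is controllable at time $2T$, then
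system~(\ref{eq:memory}) is controllable at time $T+\epsilon$ for every
$\epsilon\geq0$.
\end{enumerate}
\end{Theorem}

\section{The proof of Theorem~\ref{thm:main}}\label{sec:proof}

By~(\ref{eq:J}), the equation $J_Tf=h$ is a Volterra equation of the second kind,
\[
f(\tau)+\int_0^\tau e^{a(T-\tau)}k(T-\tau,\tau-r)f(r)\dd r=e^{a(T-\tau)}h(\tau)\,.
\]
If $m$ is a bound for its continuous kernel, the $j$-th power of the integral
operator has norm at most $(mT)^j/j!$ in $L^2(0,T;L^2(\Gamma))$. So the Neumann
series converges and $J_T$ is a bijection of this space. Since
$w^f(T)=u^{J_Tf}(T)$, statement~1 follows.

Statement~1, applied at time $T+\epsilon$, and Lemma~\ref{lem:half} give
\[
R_M(T+\epsilon)=R_W(T+\epsilon)=L^2(\Omega)\,,
\]
which is statement~2. \qed

\begin{Remark}
The proof is constructive: if $h$ steers the wave equation from zero data to the
displacement $\xi$ at time $T$, then $J_T^{-1}h$ does the same
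for~(\ref{eq:memory}). The operator $J_T$ is built from $\alpha$, $N$ and $T$
alone. For example, $N(t)=e^{2\alpha t}$ gives $Q=-2\alpha I$ and
$(J_Tf)(\tau)=e^{2\alpha(T-\tau)}f(\tau)$, in agreement with the substitution
$w=e^{2\alpha t}u$.

If $N(0)=c^2$ with $c>0$, then $w(t/c)$ solves a system of the
form~(\ref{eq:memory}) with the kernel $c^{-2}N(t/c)$. In this case statement~1
becomes $R_M(T)=R_W(cT)$.
\end{Remark}

\section{Appendix: the proof of Lemma~\ref{lem:free}}

Uniqueness follows from Lemma~\ref{lem:scalar}. For existence, let
$\rho(t)=e^{2\alpha t}$. The function $z_n$ solves
$z_n'=2\alpha z_n-\lambda_n^2N*z_n$, $z_n(0)=1$, exactly when $z_n-\rho$ solves
the problem of Lemma~\ref{lem:scalar} with $\lambda=\lambda_n$ and
$g=\lambda_n^2\rho$. Hence
\[
z_n(t)=\rho(t)-\int_0^t\lambda_n\sin(\lambda_ns)\,H(s,t-s)\dd s\,,\qquad
H(s,\tau)=(e^{-sQ}\rho)(\tau)\,.
\]
The formula $(q*g)'=g(0)q+q*g'$ shows that $Q$ is bounded on $C^1([0,T])$. So $H$
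is of class $C^1$ on $[0,T]^2$, and an integration by parts gives
\[
z_n(t)=H(t,0)\cos\lambda_nt
-\int_0^t\cos(\lambda_ns)\,\frac{\partial}{\partial s}\big[H(s,t-s)\big]\dd s\,.
\]
This is bounded uniformly in $n$ and $t\in[0,T]$. Therefore the series
$\sum_n(w_0)_nz_n(t)\phi_n$ converges in $C([0,T];L^2(\Omega))$, and its sum is
the required solution. \qed

\end{document}
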